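# Common Learning with Independent Delays

Claude

*Autonomous unpublished manuscript*

Two agents read the same stochastic process, each at a private pace that is independent of the state and of the other's pace. We show that the Common Learning Theorem of Monderer and Samet remains true for all processes if and only if the number of signals both have read can be guessed, with high probability, in a bounded number of guesses. Common learning can fail even for a coin with two symmetric biases. If each agent has read a uniformly random number of the tosses, the bias is never common $p$-belief for $p$ above the accuracy of a single toss. For $k$ equally likely delays, no initial private information, and $1/2<p<1$, we find the exact exponential rate in $k$ at which the probability of an event must approach one to guarantee common $p$-belief with high probability. *Journal of Economic Literature* Classification Numbers: C72, D82, D83.

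## 1. Introduction

This paper asks how much of common learning from public data is due to the agents' seeing the data at the same moment. In the model of Monderer and Samet (1995), agents with finite initial partitions observe a stochastic process, and each outcome is common knowledge as soon as it occurs. Their Common Learning Theorem says that nondecreasing events whose probabilities tend to one are eventually common $p$-belief, almost surely, for every $p<1$. We keep the common prior, the finite partitions and the single process, but let the agents fall behind in reading it. Every signal is dated, everyone knows the time, and an agent's delay tells him nothing about the state or about the other's delay. For two agents we determine exactly which delays the theorem can bear.

It is known from Halpern and Moses (1990) that uncertain timing obstructs common knowledge. The closest work on common belief is Steiner and Stewart (2011), who let privately learning agents exchange randomly delayed messages. They show that undated messages prevent common learning quite generally, and that dated messages can do so under narrower conditions. Our agents send no messages. Apart from their initial information, they differ only in how far they have read in one record.

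Other work concerns agents who see different data. Cripps *et al.* (2008) prove common learning of a parameter for private signals that are i.i.d. over time and either finitely valued or conditionally independent across agents. Cripps *et al.* (2013) show that dependence over time can overturn this. Rospuskova *et al.* (2026) place coin tosses on a network. On the line they obtain failure at confidence levels above the accuracy of one toss, the level that also appears in our Theorem 1(a). Their argument runs along a chain of agents whose two ends see disjoint data, whereas we have two agents with nested data. Like the negative results in these papers, ours use infection in the manner of Rubinstein (1989).

We prove three results. The first, in Section 2, is a necessary and sufficient condition on the delays for the Common Learning Theorem to hold. It admits bounded delays, and commonly known delays of any size, as long as both agents keep reading. It excludes delays that are uniform on a range tending to infinity, however slowly. Section 3 shows that failure occurs in the simplest statistical problem, that of learning which of two coins is being tossed. Section 4 gives matching bounds when there is no initial private information. With $k$ equally likely delays and $1/2<p<1$, the smallest probability of error that can destroy common $p$-belief everywhere is $e^{-(I(p)+o(1))k}$, where $I$ is the large deviation rate function of the uniform distribution.

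As an example, consider two physicians who follow the same registry of trials. Each trial favors the better of two treatments with probability $0.55$. Each physician reads the entries in order and has read between $80$ and $100$ percent of them, the two shares being independent and uniform. As the registry grows, both become almost certain which treatment is better. Yet for every $p>0.73$ there is a time after which this fact is never common $p$-belief. Had each read at least $91$ percent, it would become common $p$-belief for every $p<1$. The same would be true had they read two separate, conditionally independent registries.

## 2. The Delay Theorem

The signals $f^1,f^2,\ldots$ are discrete random variables on a probability space $(\Omega,\Sigma,\mu)$. The first $s$ of them form the *history* $h^s$ and generate the partition $\mathcal P^s$. A history is identified with its element of this partition, and histories of probability zero are ignored. We write $|h|$ for the length of $h$. The *continuations* of $h$ are the histories that begin with $h$, including $h$ itself.

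There are two agents, and $j$ always denotes the agent other than $i$. Agent $i$ has a finite initial partition $\Pi_i^0$ and a *schedule* $(N_i^t)_{t\geq 1}$. This is a nondecreasing random sequence of integers with $0\le N_i^t\le t$ and $N_i^t\to\infty$ almost surely. The two schedules and the state $\omega$ are mutually independent, and $\Pr$ denotes their joint law.

At time $t$ agent $i$ knows $t$, his initial cell, his *position* $N_i^t$, and the history of that length.¹ We denote the law of $N_i^t$ by $\nu_i$, omitting $t$ when it is fixed. The model of Monderer and Samet is the case $N_1^t=N_2^t=t$.

¹ He may also recall his earlier positions. By independence this changes none of the beliefs considered here.

Let $0<p<1$. The event that both agents assign probability at least $p$ to $E$ at time $t$ is $B_t^p(E)$. The event that $E$ is *common $p$-belief* is $C_t^p(E)=\bigcap_{n\ge1}(B_t^p)^n(E)$. We use the criterion of Monderer and Samet (1989), which follows by induction from the monotonicity of $B_t^p$:

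$$F\subseteq B_t^p(F)\cap B_t^p(E)\quad\text{implies}\quad F\subseteq C_t^p(E).\tag{1}$$

Call the schedules *concentrated* if for every $\eta>0$ there is $K$ such that, for every $t$, some set $A_t$ of at most $K$ dates satisfies

$$\Pr\big(\min(N_1^t,N_2^t)\in A_t\big)\ge 1-\eta .$$

The dates in $A_t$ need not be close to $t$ or to each other.

**The Delay Theorem.** (a) *Suppose that the schedules are concentrated. Take any process, any finite initial partitions, any $p<1$, and any nondecreasing events $S_t\in\Sigma$ with $\mu(S_t)\to1$. Then almost surely $C_t^p(S_t)$ holds for all large $t$.*

(b) *Suppose that they are not concentrated. Let the signals be independent tosses of a fair coin and let the initial partitions be trivial. Then there are $p<1$ and nondecreasing events $S_t\in\Sigma$ with $\mu(S_t)\to1$ such that $C_t^p(S_t)=\varnothing$ for infinitely many $t$.*

Two lemmata underlie all our negative results. The first describes common belief in terms of histories.

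**Lemma 1.** *Let the initial partitions be trivial, and fix $t$, $p$ and $E\in\Sigma$. For sets of histories $D_1,D_2$ put*

$$V_j(\omega)=\sum_s\nu_j(s)\,1\{h^s(\omega)\in D_j\}.$$

*There is a smallest pair $(D_1,D_2)$ such that, for both $i$,*

$$h\in D_i\quad\text{whenever}\quad \mu(E\mid h)<p\ \ \text{ or }\ \ \mathbf E(V_j\mid h)>1-p .\tag{2}$$

*For this pair, $C_t^p(E)$ is the event that neither agent $i$ has read a history in $D_i$.*

*Proof.* Let $D_i^1=\{h:\mu(E\mid h)<p\}$. Obtain $D_i^{n+1}$ from $D_i^n$ by adding all $h$ with $\mathbf E(V_j^n\mid h)>1-p$, where $V_j^n$ is computed from $D_j^n$.

An agent who has read $h$ knows whether $h\in D_i^n$. By independence, he assigns probability $\mathbf E(V_j^n\mid h)$ to the other's history being in $D_j^n$. By induction, $(B_t^p)^n(E)$ is therefore the event that neither agent $i$ has read a history in $D_i^n$.

The sets $D_i=\bigcup_nD_i^n$ satisfy (2) by monotone convergence. Any pair satisfying (2) contains every $(D_1^n,D_2^n)$. ∎

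For signals in $\{0,1\}$, write $h0$ and $h1$ for the two extensions of $h$ by one signal. The *turns* of a history $z$ are $z$ itself and all $h$ such that $z$ continues $h1$.

**Lemma 2.** *Every finite nonempty set $Z$ of binary histories has an element $z$ such that, for each turn $h$ of $z$, no continuation of $h0$ is in $Z$.*

*Proof.* Give each history $h$ the number with binary expansion $0.h1$, and take the element of $Z$ with the least number. Continuations of $h0$ have smaller numbers than $h$, and continuations of $h1$ have larger ones. ∎

We call $z$ the *leftmost* element of $Z$.

*Proof of the Delay Theorem.* We start with (b). Let $\eta$ be a number for which concentration fails, and put $\beta=\eta/4$ and $p=1-\beta/4$.

Given $0<\delta\le\beta/4$, call a date $s$ *light* at time $t$ if $\nu_1(s)\le\delta$ and $\nu_2(s)\le\delta$. At most $2/\delta$ dates are not light. Hence at some time $t$ the smaller position is light with probability greater than $\eta$. Since $\eta<2\delta(t+1)$, this time tends to infinity as $\delta\to0$. After renaming the agents if necessary,

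$$\sum_{s\text{ light}}\nu_1(s)\Pr(N_2^t\ge s)>2\beta .$$

Let $c$ be the last date with $\Pr(N_2^t\ge c)\ge\beta$. Dates after $c$ contribute at most $\beta$ to the sum. Thus the set $R$ of light dates before $c$ has $\nu_1(R)>\beta-\delta$. Define

$$W=\sum_{s\in R}\nu_1(s)f^{s+1},\qquad E=\{W>\beta/4\}.$$

The variable $W$ is determined by $h^c$. Its mean exceeds $3\beta/8$ and its variance is at most $\delta/4$. By Chebyshev's inequality, $\mu(\overline E)\le16\delta/\beta^2$, where a bar denotes the complement.

Apply Lemma 1 to $E$. Let $Z$ be the set of histories of length $c$ that have a continuation outside $D_2$. Suppose that $Z$ is nonempty, and let $z$ be its leftmost element. Then $W(z)>\beta/4$, since otherwise $E$ has probability zero after every continuation of $z$.

If $z$ continues $h1$, then all continuations of $h0$ of length at least $c$ are in $D_2$. Therefore $\mathbf E(V_2\mid h)\ge\beta/2>1-p$, and $h\in D_1$. It follows that on $z$,

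$$V_1\ge W(z)>1-p .$$

Every continuation of $z$ is then in $D_2$, a contradiction. So $Z$ is empty and $V_2\ge\beta$ everywhere. Hence $D_1$ contains all histories, and $C_t^p(E)=\varnothing$.

Letting $\delta\to0$, we obtain times $t_1<t_2<\cdots$ and events $E_n$ with $\mu(\overline E_n)\le2^{-n}$ and $C_{t_n}^p(E_n)=\varnothing$. The events $S_t=\bigcap_{n:\,t_n\ge t}E_n$ prove (b).

For (a) we use a form of the Martingale Convergence Theorem due to Blackwell and Dubins (1962). Let $\Sigma^\infty$ be the $\sigma$-field generated by the process. If $G\in\Sigma^\infty$ and $1_{X_t}\to1_G$ almost surely, then

$$\mu(X_t\mid\mathcal P^s)\to1_G\quad\text{almost surely, as }\min(s,t)\to\infty.\tag{3}$$

*Step 1: The initial information.* Let $\Gamma$ be a set of cells of the join of the initial partitions, let $T$ be a date, and let $\delta\in(0,1)$ be rational. Put

$$\gamma=(1-p)\delta/4,\qquad Y=S_T\cap\textstyle\bigcup\Gamma .$$

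Let $G\in\Sigma^\infty$ be the event that every realized history $h$ of length at least $T$ satisfies

$$\mu(\tau\mid h)\ge\delta\ \text{ for all }\tau\in\Gamma,\qquad \mu(\overline Y\mid h)\le\gamma .\tag{4}$$

Almost every $\omega$ belongs to $G\cap\bigcup\Gamma$ for some triple $(\Gamma,T,\delta)$. To see this, let $\Gamma$ consist of the cells with $\mu(\tau\mid\Sigma^\infty)(\omega)>0$. It almost surely includes the true cell, because $\tau\cap\{\mu(\tau\mid\Sigma^\infty)=0\}$ is null. Take $\delta$ below these finitely many positive numbers. Since $\mu(\overline S_T\mid\Sigma^\infty)\downarrow0$ almost surely, it is below $\gamma$ for some $T_0$. Martingale convergence then gives (4) for a large enough $T\ge T_0$.

There are countably many triples, and $Y\subseteq S_t$ for $t\ge T$. We may therefore fix a triple and prove that, almost surely on $G\cap\bigcup\Gamma$, the event $Y$ is eventually common $p$-belief.

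*Step 2: The likely positions.* Put $\kappa=\gamma/3$, and take sets $A_t$ of bounded size for $\eta=\kappa^2$. At time $t$, let $c$ be the first date such that $\Pr(N_i^t>c)\le\kappa$ for some agent, whom we name agent 2. For both agents $\Pr(N_j^t\ge c)>\kappa$, so independence gives

$$\kappa\Pr(N_i^t\le c,\ N_i^t\notin A_t)\le\Pr\big(\min(N_1^t,N_2^t)\notin A_t\big)\le\kappa^2 .$$

Let $b$ be the last date such that $\Pr(N_i^t<b)\le\kappa$ for both agents. Then $b\le c$, and $b\to\infty$ with $t$. We consider only times for which $b\ge T$. Set

$$A=(A_t\cap[b,c])\cup\{c\},\qquad R_2=A,\qquad R_1=A\cup\{s:s>c\}.$$

Then $\nu_i(R_i)\ge1-\gamma$ for both agents. Allowing repetitions, list $A$ as $s_1\le\cdots\le s_K=c$, with $K$ independent of $t$.

*Step 3: Good histories.* Put $H_{K+1}=G$ and define, for $m=K,\ldots,1$,

$$J_m=\{\mu(H_{m+1}\mid\mathcal P^{s_m})\ge1-\gamma^2\},\qquad H_m=J_m\cap H_{m+1}.$$

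Let $J=\bigcap_mJ_m$ and $H=H_1=J\cap G$. The events $J_1,\ldots,J_m$ are determined by date $s_m$. Hence $J$ is determined by date $c$, and

$$\mu(H\mid\mathcal P^s)\ge1-\gamma^2\quad\text{on }J,\text{ for all }s\in A.\tag{5}$$

Call $h$ *good* if $|h|\ge T$ and $\mu(H\mid h)\ge1-\gamma$. A good history meets $G$, so it satisfies (4).

Let $Q$ be the event that $h^s$ is good for all $s\ge b$. The events $H$ and $Q$ depend on $t$. By $K$ applications of (3), $1_H\to1_G$ almost surely. One more application gives $1_Q\to1_G$ almost surely.

*Step 4: Common belief.* Say that agent $i$ is *anchored* if his position is in $R_i$, his history is good, and his initial cell contains a member of $\Gamma$. Say that he is *confident* if he assigns probability at least $p$ to the event that $Y$ holds and $j$ is anchored.

Suppose that his initial cell contains a member of $\Gamma$, his history $h$ satisfies (4), and

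$$\mu(h^s\text{ is not good}\mid h)\le2\gamma\quad\text{for all }s\in R_j.\tag{6}$$

Then he is confident. Indeed, on $Y$ the cell of $j$ contains a member of $\Gamma$. Given $h$ alone, the probability that $Y$ fails or $j$ is not anchored is thus at most $\gamma+\gamma+2\gamma$. By (4), conditioning also on the initial cell of $i$ raises this to at most $4\gamma/\delta=1-p$.

Every anchored agent satisfies (6). For $s\in A$, the history $h^s$ is good on $H$ by (5), and $\mu(\overline H\mid h)\le\gamma$. If $s\in R_j$ and $s>c$, then $i=2$, so $|h|\le c$. In this case $\mu(\overline J\mid h)\le\gamma$. On $J$, (5) and Markov's inequality give $\mu(h^s\text{ is not good}\mid\mathcal P^c)\le\gamma$, and (6) follows.

Thus anchored agents are confident. An agent knows whether he is confident, so the event $F$ that both are confident satisfies $F\subseteq B_t^p(F)\cap B_t^p(Y)$. By (1), $F\subseteq C_t^p(Y)$.

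Finally, almost surely on $G\cap\bigcup\Gamma$, the history $h$ actually read by agent $i$ satisfies (4) for large $t$, and $\mu(Q\mid h)\to1$ by (3). So (6) eventually holds, whether or not his own position is in $R_i$. Hence $F$ holds for all large $t$. ∎

Deterministic schedules are concentrated, however far apart they are. So are schedules whose delays $t-N_i^t$ are bounded in probability. On the other hand, concentration fails whenever $\max_s\nu_i(s)\to0$ for both agents. For instance, the Common Learning Theorem is lost if in each period each agent independently reads one more signal with probability $0.99$.

## 3. Common Learning of a Coin

The events in part (b) of the Delay Theorem were fitted to the schedules. One might hope that a fixed and natural fact, about which evidence accumulates exponentially fast, is still commonly learned. We show that it need not be.

From now on the initial partitions are trivial. The positions at time $t$ are uniform on a window $\{a,\ldots,t\}$ of $k=t-a+1$ dates.² The sets in Lemma 1 then coincide, and we write $D$ and $V$. Thus $kV$ is the number of dates in the window at which the realized history is in $D$.

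² If $a=a_t$ is nondecreasing, such positions arise from the schedules $N_i^t=\lfloor(1-U_i)a_t+U_i(t+1)\rfloor$, where $U_1,U_2$ are independent and uniform on $(0,1)$.

Let $\theta$ be $0$ or $1$ with equal probabilities. Given $\theta$, the signals are independent and binary, and each equals $\theta$ with probability $q\in(1/2,1)$. Let $E=\{\theta=1\}$. The other value of $\theta$ is symmetric.

**Theorem 1.** *Let $a=\lfloor\alpha t\rfloor$, where $0\le\alpha<1$.*

(a) *If $\alpha=0$ and $p>q$, then $C_t^p(E)=\varnothing$ for every $t$.*

(b) *If $\alpha<1/(2q)$, then the number*

$$p_\alpha=q+(1-q)\frac{(2q-1)\alpha}{1-\alpha}$$

*is less than one. For $p>p_\alpha$, almost surely on $E$, the event $C_t^p(E)$ holds for only finitely many $t$.*

(c) *If $\alpha>1/(2q)$, or if $p<2-1/q$, then almost surely on $E$ the event $C_t^p(E)$ holds for all large $t$.*

The negative parts rest on the next lemma, which holds for any binary process and any event.

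**Lemma 3.** *Let $g$ be a history of length $a$, let $L$ be an integer, and let $0<\pi\le1/2$. Suppose that every continuation $h$ of $g$ with $|h|\le t$ has the following properties:*

(i) *the next signal is $0$ with probability at least $\pi$;*

(ii) *if, among the signals of $h$ after $g$, the number of zeros minus the number of ones is at least $L$, then $h\in D$.*

*If $\pi(k-L)>(1-p)k$, then all these continuations are in $D$.*

*Proof.* Otherwise let $z$ be the leftmost of those outside $D$. We show, by induction on length, that every turn $h$ of $z$ with $|h|\ge a$ is in $D$. As $z$ is such a turn, this is a contradiction.

Let $h$ have $m$ ones and $n$ zeros after $g$. If $n-m\ge L$, then (ii) applies. Otherwise

$$t-|h|=k-1-m-n\ge k-L-2m .$$

Each of the $m$ ones follows an earlier turn, which is in $D$ by the induction hypothesis. By Lemma 2, all continuations of $h0$ of length at most $t$ are in $D$. Therefore

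$$k\,\mathbf E(V\mid h)\ \ge\ m+\pi(k-L-2m)\ \ge\ \pi(k-L)\ >\ (1-p)k,$$

and $h\in D$ by (2). ∎

The last display shows why favorable signals do not help. Each of them comes right after a date at which the other agent, had he stopped reading there, would be in doubt. These dates offset the evidence that the signals bring.

*Proof of Theorem 1.* The *lead* of a history is its number of ones minus its number of zeros. The posterior of $E$ is an increasing function of the lead. It equals $1/2$ at lead zero and tends to one as the lead grows. Hence for $p>1/2$, conditions (i) and (ii) hold with $\pi=1-q$ and with $L$ the lead of $g$.

If $a=0$, then $L=0$, and Lemma 3 gives (a).

In general, take $g=h^a$. Almost surely on $E$,

$$L/k\to\rho=\frac{(2q-1)\alpha}{1-\alpha}.$$

We have $\rho<1$ exactly when $\alpha<1/(2q)$. The condition $p>p_\alpha$ says that $(1-q)(1-\rho)>1-p$. So Lemma 3 applies for all large $t$, which proves (b).

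If $\alpha>1/(2q)$, then $L-k\to\infty$ almost surely on $E$. Eventually every continuation of $g$ in the window gives $E$ probability at least $p$. Both agents have read $g$, so (1) applies with $F=g$.

Finally, let $p<2-1/q$. Choose a lead $\ell$ whose posterior $\sigma$ satisfies $\sigma(2-1/q)>p$. For a date $T$, let $F$ be the event that both positions are at least $T$ and that the lead is at least $\ell$ at all dates from $T$ to the larger position.

Given $\theta=1$, the lead never falls below its current value with probability $1-(1-q)/q=2-1/q$. On $F$, agent $i$ therefore assigns probability at least $\sigma$ to $E$, and at least $\sigma(2-1/q)\Pr(N_j^t\ge T)$ to $F$. By (1), $F\subseteq C_t^p(E)$ for large $t$. Almost surely on $E$ the lead tends to infinity, so for some $T$ the event $F$ holds at all large times. ∎

Thus $1/(2q)$ is the critical share of the record. For $\alpha=0$, the infimum of $1-p$ over the eventually attained levels $p$ lies between $1-q$ and $(1-q)/q$. We do not determine its exact value, nor the outcome at $\alpha=1/(2q)$.

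The failure depends on the record being shared. Suppose instead that the agents read conditionally independent sequences. As in Cripps *et al.* (2008), the event that $\theta=1$ and both posteriors are at least $\sqrt p$ satisfies the hypothesis of (1) for large $t$. The coin is then commonly learned for every $\alpha$.

Lemma 3 also sharpens the Delay Theorem for windows with $k\to\infty$, however slowly. Take fair tosses and $L=\lceil k^{2/3}\rceil$. Let $E_t$ be the event that zeros never outnumber ones by $L$ in an initial segment of $f^{a+1},\ldots,f^t$. Kolmogorov's inequality gives $\mu(\overline E_t)\le k^{-1/3}$. By Lemma 3 with $\pi=1/2$, for every $p>1/2$ we have $C_t^p(E_t)=\varnothing$ for large $t$. Passing to a subsequence as in Section 2, we find that the Common Learning Theorem fails at every $p>1/2$.

## 4. Common Belief under Bounded Delay

When the size $k$ of the window is fixed, the Common Learning Theorem holds. The remaining question is how likely an event must be before common belief in it is assured. For $p<1/2$, the critical path theorem of Kajii and Morris (1997) gives an answer that does not depend on $k$. For $p>1/2$ we show that the permissible error is exponentially small in $k$, and we find the exponent.

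Let $F_r$ be the distribution function of the sum of $r$ independent uniform variables on $[0,1]$, with $F_0=1_{[0,\infty)}$. For $r\ge1$,

$$F_r(y)=\frac1{r!}\sum_{n=0}^r(-1)^n\binom rn(y-n)_+^r .$$

The identity $y\binom{r-1}{n}-(r-y)\binom{r-1}{n-1}=(y-n)\binom rn$ yields the classical recursion

$$rF_r(y)=yF_{r-1}(y)+(r-y)F_{r-1}(y-1).\tag{7}$$

For $1/2<p<1$, put

$$I(p)=\sup_{\lambda>0}\Big(\lambda p-\log\frac{e^\lambda-1}{\lambda}\Big).$$

**Theorem 2.** *Let the initial partitions be trivial, let the positions be uniform on a window of $k\ge2$ dates, and put $x=(1-p)k$.*

(a) *For every process and every $E\in\Sigma$,*

$$1-\Pr(C_t^p(E))\le\frac{2(x+1)}{1-p}\cdot\frac{\mu(\overline E)}{F_k(x)} .$$

(b) *There are a binary process and an event $E$ such that*

$$\mu(\overline E)=F_{k-1}(\lfloor x\rfloor+1)\qquad\text{and}\qquad C_t^p(E)=\varnothing .$$

(c) *Fix $1/2<p<1$, and consider events with $\mu(\overline E)\le e^{-\xi k}$. If $\xi>I(p)$, then $\Pr(C_t^p(E))\to1$ as $k\to\infty$, uniformly over all processes and all such events. If $\xi<I(p)$, then for every large $k$ there are a process and such an event with $C_t^p(E)=\varnothing$.*

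*Proof.* (a) We construct a set that contains $D$ and bound its size by a submartingale. Consider histories with lengths in the window, and write $r=t-|h|$. Call $h$ a *seed* if $\mu(E\mid h)<p$.

For $y\in x+\mathbb Z$, define $u(h,y)$ and $v(h,y)$ by backward induction. Let $u(h,y)=0$ if $r=0$, and otherwise let

$$u(h,y)=\mathbf E\big(v(h^{|h|+1},y)\mid h\big).$$

For a seed put $v(h,y)=r+1$. For other histories put

$$v(h,y)=\begin{cases}u(h,y)&\text{if }u(h,y)\le y,\\ 1+u(h,y-1)&\text{if }u(h,y)>y.\end{cases}$$

By induction, $0\le u\le r$ and $0\le v\le r+1$, and both functions are nonincreasing in $y$.

Now mark histories, going forward from length $a$. The *slack* $y$ of $h$ is $x$ minus the number of its marked proper prefixes. Mark $h$ if it continues a seed or if $u(h,y)>y$. If no proper prefix of $h$ is a seed, backward induction shows that $v(h,y)$ is the expected number of marked histories at the dates $|h|,\ldots,t$, given $h$.

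An unmarked $h$ is not a seed. Given such an $h$, the expected number of marked histories in the whole window is $x-y+u(h,y)\le x$. Hence the marked histories, together with all histories whose lengths are outside the window, satisfy (2) for both agents. They therefore contain $D$, and

$$1-\Pr(C_t^p(E))\le\frac2k\,\mathbf E\,v(h^a,x).\tag{8}$$

Let $\Lambda=(x+\mathbb Z)\cap[0,x]$, and define

$$\Phi(h)=\sum_{y\in\Lambda}F_{r+1}(y)\,v(h,y).$$

We claim that if $h$ is not a seed and $r\ge1$, then

$$\Phi(h)\le\sum_{y\in\Lambda}F_r(y)\,u(h,y)=\mathbf E\big(\Phi(h^{|h|+1})\mid h\big).\tag{9}$$

Omit $h$ from the notation. If $u(y)\le y$, then $F_{r+1}(y)v(y)\le F_r(y)u(y)$, because $F_{r+1}\le F_r$. The remaining elements of $\Lambda$, if any, form an initial segment, with largest element $y^*$. By (7),

$$F_{r+1}(y)=F_r(y-1)+\frac{y}{r+1}\big(F_r(y)-F_r(y-1)\big).$$

In this segment $v(y)=1+u(y-1)\le r+1$, so

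$$\begin{aligned}F_{r+1}(y)v(y)&\le F_r(y-1)\big(1+u(y-1)\big)+y\big(F_r(y)-F_r(y-1)\big)\\&=F_r(y-1)u(y-1)+yF_r(y)-(y-1)F_r(y-1).\end{aligned}$$

Sum over the segment. The function $F_r$ vanishes on negative numbers, and the last two terms telescope. We obtain

$$\sum_{y\in\Lambda,\ y\le y^*}F_{r+1}(y)v(y)\le\sum_{y\in\Lambda,\ y<y^*}F_r(y)u(y)+y^*F_r(y^*).$$

Since $y^*<u(y^*)$, this proves (9).

Stop at the first seed, or at date $t$ if there is none. At a seed $\Phi\le k(x+1)$, and at any other history of length $t$ we have $\Phi=0$. By Doob's maximal inequality, a seed is met with probability at most $\mu(\overline E)/(1-p)$. Thus (9) gives

$$F_k(x)\,\mathbf E\,v(h^a,x)\le\mathbf E\,\Phi(h^a)\le k(x+1)\frac{\mu(\overline E)}{1-p}.$$

Together with (8), this proves (a).

(b) Let $m=\lfloor x\rfloor+1$. If $m\ge k-1$, take $E=\varnothing$. Otherwise let the first $a$ signals be constant. For a history $h$ of length at least $a$, let $r=t-|h|$, and let $y$ be $m$ minus the number of ones after date $a$. Initially $(y,r)=(m,k-1)$.

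As long as $0<y<r$, let the next signal be $0$ with probability $y/r$ and $1$ otherwise. The process *stops* when $y=0$ or $y=r$, and all later signals are constant.³ It stops before date $t$. Let $E$ be the event that it stops with $y=0$.

³ The pair $(y,r-y)$ is the OK Corral process of Williams and McIlroy (1998). Its terminal distribution is known; see Kingman and Volkov (2003).

By (7) and the boundary values $F_r(0)=0$ and $F_r(r)=1$, the probability of $\overline E$ from $(y,r)$ is $F_r(y)$. Hence $\mu(\overline E)=F_{k-1}(m)$.

Suppose that some history with length in the window is outside $D$, and let $z$ be the leftmost one. We show by induction that every turn $h$ of $z$ with $|h|\ge a$ at which the process has not stopped is in $D$. Such an $h$ has $m-y$ earlier turns in the window, all in $D$. By Lemma 2, the continuations of $h0$ up to length $t$ are also in $D$. So

$$k\,\mathbf E(V\mid h)\ge(m-y)+\frac yr\cdot r=m>x,$$

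and $h\in D$.

Since $z\notin D$, the process has stopped by $z$. If it stopped with $y=0$, then $z$ has $m$ prefixes in the window that belong to $D$, so $kV\ge m>x$ on $z$. If it stopped with $y=r$, then $\mu(E\mid z)=0$. In both cases (2) gives $z\in D$, a contradiction.

(c) By Cramér's theorem and the symmetry of the uniform distribution,

$$\frac1r\log F_r(y_r)\to-I(p)\quad\text{whenever}\quad \frac{y_r}{r}\to1-p\in(0,1/2).$$

Apply this to $F_k(x)$ in (a) and to $F_{k-1}(\lfloor x\rfloor+1)$ in (b). ∎
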